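\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\wC}{\widehat C}
\newcommand{\ov}{\overline}
\newcommand{\RG}{\R_{\mathcal G}}
\newcommand{\RGe}{\R_{\mathcal G,\exp}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Tame copula models and the three types of limit behavior\\ of the Marginal Expected Shortfall}
\author{Claude}
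\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Fasen-Hartmann found the growth rate of the Marginal Expected Shortfall (MES) of a heavy-tailed risk from a tail order function of the copula and a uniform integrability condition. We remove both assumptions for \emph{tame} copulas. This class is defined through o-minimality. It contains the Gaussian, $t$, Marshall--Olkin and Gumbel copulas, and the copulas of additive, factor and mixture models with explicit components. Let the margins be continuous and let the first be regularly varying with tail index $\alpha>1$. Then $1+\MES$ is regularly varying, and its index is a Legendre transform of the tail orders along all power curves. Moreover, for all but finitely many $\alpha$, exactly one of three things happens: the MES converges; it obeys a formula of hidden regular variation type along a curve that need not be a power; or it obeys a Gaussian saddle-point formula. Only the last formula needs a condition on the slowly varying part of the margin. Examples show that tameness and the exceptional indices cannot simply be omitted. For explicit models in any dimension we deduce the growth index of the MES conditioned on a sum or a maximum.
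\end{abstract}

\noindent\emph{Keywords:} asymptotic tail independence, copula models, expected shortfall, hidden regular variation, o-minimality, saddle point, systemic risk

\section{Introduction}

Two heavy-tailed losses may almost never be extreme together, while a stress in one of them still drives the expected size of the other to infinity. A standard way to quantify this effect for $\boldsymbol Z=(Z_1,Z_2)\in[0,\infty)^2$ is the \emph{Marginal Expected Shortfall} \cite{APPR},
\[
\MES(p)=\E\{Z_1\mid Z_2>\VaR_{1-p}(Z_2)\},\qquad 0<p<1,
\]
where $\VaR_{1-p}$ is the $(1-p)$-quantile. For continuous margins $F_1,F_2$ and survival copula $\wC$,
\begin{equation}\label{eq:mes}
\MES(p)=\frac1p\int_0^\infty \wC(\ov F_1(y),p)\dd y .
\end{equation}
We study this quantity as $p\downarrow0$ when $\ov F_1$ is regularly varying with index $-\alpha$.

Under asymptotic tail dependence the MES has the order of $\VaR_{1-p}(Z_1)$; see Cai et al.\ \cite{CEHZ}. Under asymptotic tail independence, limit theorems were obtained by Das and Fasen-Hartmann \cite{DF1} from hidden regular variation, by Cai and Musta \cite{CM} from a coefficient of tail dependence, and by Kulik and Soulier \cite{KS} from a conditional extreme value limit. Each of them adds a condition that secures uniform integrability. Hua and Joe \cite{HJ} computed the rate for particular copula families and margins. Later contributions treat Gaussian margins \cite{Has}, tail probabilities under Gaussian and elliptical copulas \cite{DF3,WL}, and CoVaR under asymptotic independence \cite{WLL,Zho}.

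Our starting point is the copula theorem of Das and Fasen-Hartmann \cite[Theorem 4.10]{DF2}. It assumes that, for some $\tau\ge1$, the function $\wC(s,s^\tau)$ is regularly varying at $0$ with index $\kappa$ and that $\wC(sx,s^\tau y)/\wC(s,s^\tau)$ converges. It also assumes a condition which, with the auxiliary margin there taken to have tail $\ov F_1^{\,\tau}$, reads
\begin{equation}\label{E}
\lim_{M\to\infty}\limsup_{y\to\infty}\Big[\int_0^{1/M}+\int_M^\infty\Big]
\frac{\wC(\ov F_1(xy),\ov F_1(y)^\tau)}{\wC(\ov F_1(y),\ov F_1(y)^\tau)}\dd x=0. \tag{E}
\end{equation}
The conclusion is that $\MES(1/t)$ is regularly varying with index
\begin{equation}\label{eq:DF}
(1+\tau\alpha-\kappa\alpha)/(\tau\alpha).
\end{equation}
Condition \eqref{E} says that the integral \eqref{eq:mes} is carried by a single scale. The theorem gives no way to find $\tau$, and it leaves out the Gaussian copula; see \cite[Remark 4.12]{DF2}.

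We determine what happens without these assumptions. Our main result, Theorem~\ref{thm:main}, concerns \emph{tame} copulas (Definition~\ref{def:tame}). Roughly, these are the copulas that are given by a finite non-oscillating formula, or that belong to a stochastic model given by such formulas. For a tame copula, continuous margins and $\alpha>1$ we prove the following.
\begin{enumerate}[(1)]
\item Whatever the slowly varying part of $\ov F_1$, the function $1+\MES(1/t)$ is regularly varying. Its index $\rho(1/\alpha)$ is the positive part of the supremum of \eqref{eq:DF} over all $\tau>0$.
\item Apart from finitely many values of $\alpha$, there are exactly three types of behavior, each with an exact asymptotic formula. The formula of \cite{DF2} belongs to the second type. The third formula needs a restriction on the slowly varying part.
\item At a non-exceptional $\alpha$ with $\rho''(1/\alpha)>0$, and under the smoothness condition \eqref{L2} on the slowly varying part,
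\[
\MES(p)\sim\frac1\alpha\sqrt{2\pi\rho''(1/\alpha)\log(1/p)}\;\sup_{y>0}\,y\Pr\{Z_1>y\mid Z_2>\VaR_{1-p}(Z_2)\}.
\]
\end{enumerate}
The three formulas are valid for any copula of the relevant type, tame or not (Theorem~\ref{thm:general}). Given a tail order function, \eqref{E} holds for all margins of index $\alpha$ precisely when the copula is of the second type along a power curve (Proposition~\ref{prop:E}). Corollary~\ref{cor:d} treats conditioning on sums and maxima in any dimension, two directions raised in \cite{DF2}.

Several ideas are borrowed. Tail orders along all power curves come from Wadsworth and Tawn \cite{WT}. Reading a logarithmic rate off them is the argument of Varadhan's lemma \cite{DZ}. That a self-neglecting variance function produces a Gaussian limit is known from Balkema, Kl\"uppelberg and Resnick \cite{BKR}. The auxiliary Lemma~\ref{lem:int} adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank \cite{Ros}. Our contribution is the classification, which shows that for tame copulas and all but finitely many $\alpha$ the hypotheses of such arguments hold automatically, together with regular variation at every $\alpha>1$ for arbitrary slowly varying parts.

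Section~\ref{sec:prelim} fixes notation and recalls facts on definable functions. Section~\ref{sec:tame} introduces tame copulas. Section~\ref{sec:risk} contains the limit theorems and examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

From now on $\boldsymbol Z\in[0,\infty)^2$ has continuous margins and survival copula $\wC$, and
\[
\ov F_1\in\RV_{-\alpha},\qquad \alpha>1,\qquad \theta=1/\alpha .
\]
Here $\RV_\gamma$ is the class of functions that are regularly varying at infinity with index $\gamma$; see \cite{BGT}. The letter $K$ denotes positive constants that may change from line to line.

\subsection{Tail orders and regular variation}

For any copula, $\tau>0$ and $0<\theta<1$ put
\begin{equation}\label{eq:rho}
\kappa(\tau)=\liminf_{s\downarrow0}\frac{\log\wC(s,s^\tau)}{\log s}\in[1\vee\tau,\infty],\qquad
\rho(\theta)=0\vee\sup_{\tau>0}\frac{\theta+\tau-\kappa(\tau)}{\tau}.
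\end{equation}
The last fraction is \eqref{eq:DF}. The function $\rho$ is convex and non-decreasing, and $\rho(\theta)\le\theta$.

Let $R(x)=\VaR_{1-e^{-x}}(Z_1)$ for $x>0$, and $R(0)=0$. By the smooth variation theorem \cite[Theorem 1.8.2]{BGT} there is $\ell\in C^1[0,\infty)$ with
\begin{equation}\label{eq:ell}
R(x)\sim e^{\theta x+\ell(x)}\sim R_0(x):=\theta\int_0^xe^{\theta w+\ell(w)}\dd w,\qquad \ell'(x)\to0\quad(x\to\infty).
\end{equation}
Two of our formulas require that $\ell$ can be chosen with one of the following properties:
\begin{align}
&\ell'(x)=O(x^{-1/2-\eta})\ \text{ for some }\eta\in(0,1/2);\tag{L1}\label{L1}\\
&\ell\in C^2\ \text{ and }\ x\ell''(x)\to0.\tag{L2}\label{L2}
\end{align}
Both hold if $\ov F_1(y)\sim cy^{-\alpha}(\log y)^b$. Condition \eqref{L2} also admits $\ell(x)=(1+x)^b$ for all $b<1$. Treating $x\ge m/2$ and $x<m/2$ separately gives
\begin{equation}\label{eq:omega}
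\omega(m):=\sup_{x\ge0,\,x\ne m}\frac{|\ell(x)-\ell(m)|}{|x-m|}\to0\quad(m\to\infty),
\end{equation}
and $\omega(m)=O(m^{-1/2-\eta})$ under \eqref{L1}. Finally, let
\[
G_p(x)=\wC(e^{-x},p)/p\le 1\wedge(e^{-x}/p),\qquad N(p)=\theta\int_0^\infty e^{\theta x+\ell(x)}G_p(x)\dd x .
\]

\begin{Lemma}\label{lem:N}
For every $\eps>0$ there is $K$ with $|\MES(p)-N(p)|\le\eps N(p)+K$ for all $p$. Moreover, $\sup_{x\ge0}e^{\theta x+\ell(x)}G_p(x)\le K(1+N(p))$.
\end{Lemma}
\begin{proof}
Given $Z_2>\VaR_{1-p}(Z_2)$, the variable $E=-\log\ov F_1(Z_1)$ has survival function $G_p$. Thus $\MES(p)$ and $N(p)$ are the conditional means of $R(E)$ and $R_0(E)$, and $|R-R_0|\le\eps R_0+K$ by \eqref{eq:ell}. The second claim is clear for $x\le1$. For $x>1$, integrate over $[x-1,x]$ and use that $G_p$ is non-increasing and $\ell'$ is bounded.
\end{proof}

\subsection{Definable functions}

Fix an o-minimal expansion of the real field with exponentiation. A set or function is \emph{definable} if it has a first-order description in this structure, with real parameters. O-minimality means that every definable subset of $\R$ is a finite union of points and intervals. Limits, derivatives, suprema and inverses of definable functions are definable. We use $C^2$ cell decomposition and definable choice \cite{vdD98,vdDM}, and the following standard consequences.
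\begin{enumerate}[(O1)]
\item A definable function $k(t)$ is eventually $C^1$ and monotone, so it has a limit in $[-\infty,\infty]$. If $k(t)=O(t)$, then $k'(t)$ and $k(t)/t$ have the same finite limit. If $k$ is bounded, then $tk'(t)\to0$.
\item A nowhere dense definable set is Lebesgue null, and in $\R$ it is finite. If it lies in $\R^n\times\R$, then its sections over all but finitely many points of $\R$ are nowhere dense.
\end{enumerate}

\begin{Lemma}\label{lem:unif}
Let $D\subset\R^n$ be open, let $k:D\times(0,\infty)\to\R$ be definable, and put $k_\infty(s)=\lim_{t\to\infty}k(s,t)$. For all $s$ outside a nowhere dense definable set, $k$ is $C^2$ on $V\times(t_1,\infty)$ for some neighborhood $V$ of $s$ and some $t_1$, and $k(s',t)\to k_\infty(s)$ as $(s',t)\to(s,\infty)$. If $n=1$ and $k_\infty$ is finite, then also $\partial_sk(s',t)\to k_\infty'(s)$ for all but finitely many $s$.
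\end{Lemma}
\begin{proof}
By cell decomposition, $D$ is, up to a nowhere dense definable set, a finite union of open cells with two properties. On each cell $\arctan k_\infty$ is continuous. Above the graph of a continuous function on the cell, $k$ is $C^2$ and $\partial_tk$ has constant sign. Dini's theorem, applied to $\arctan k$, gives the first claim. Now apply that claim to $\partial_sk$, set to $0$ where it does not exist. Integration in $s$ identifies the locally uniform limit as $k_\infty'$.
\end{proof}

One structure is needed explicitly. Let $\RG$ be the real field with multisummable series and $\RGe$ its expansion by $\exp$. In $\RGe$ one can define all semialgebraic functions, $\exp$, $\log$, real powers and restricted analytic functions. The normal distribution function is definable too, since Mills' ratio is $1/x$ times a Borel sum in $1/x^2$. We use two published theorems.
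\begin{enumerate}[(F1)]
\item $\RG$ is o-minimal and polynomially bounded, with field of exponents $\mathbb Q$. The structure $\RGe$ is o-minimal, and each of its definable functions is piecewise a finite composition of $\exp$, $\log$ and functions definable in $\RG$ \cite[Theorems A and B]{vdDS}.
\item Let $\mathbb K\subset\mathbb F$ be elementary extensions of $\RG$, where $\mathbb F$ is the definable closure of $\mathbb K$ and $n$ further elements. The quotient of their value groups for the natural (archimedean) valuation has dimension at most $n$ over $\mathbb Q$. This is the Wilkie inequality \cite[Section 5]{vdD97}.
\end{enumerate}

\section{Tame copula models}\label{sec:tame}

\begin{Definition}\label{def:tame}
A random vector is \emph{explicit} if it has the law of $\Psi(\boldsymbol W)$, where $\boldsymbol W\in\R^k$ has a Lebesgue density, and both this density and $\Psi$ are definable in $\RGe$. A copula $\wC$ is \emph{tame} if
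\begin{enumerate}[(T1)]
\item it is definable in some o-minimal expansion of the real field with exponentiation, or
\item it is the survival copula of an explicit vector with continuous margins.
\end{enumerate}
\end{Definition}

The Marshall--Olkin, Morgenstern and Gumbel copulas satisfy (T1), as does any Archimedean copula with a definable generator. The Gaussian and $t$ copulas satisfy (T2). Explicit vectors are stable under definable maps, under joining independent vectors and under finite mixing. Hence (T2) covers additive, factor and Bernoulli mixture models with explicit components and continuous margins. Note that tameness restricts only the copula: the margins of $\boldsymbol Z$ need not be definable.

The next result is all that we shall use about tame copulas.

\begin{Proposition}\label{prop:rep}
Let $\wC$ be tame. There are an o-minimal structure and a vector $(X,Y)\in(0,\infty)^2$ with continuous margins, survival copula $\wC$ and $\Pr(X>x)\sim\Pr(Y>x)\sim e^{-x}$, with the following property. For every $\eps>0$,
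\begin{equation}\label{eq:Q}
Q(x,t):=e^t\Pr(X>x,Y>t)=q(x,t)r(x,t),\qquad r(x,t)=\int_{(0,1)^k}j(x,t,s)\dd s,
\end{equation}
for $x\ge0$ and $t>0$, where $q\ge0$ and $j$ are definable, $q$ is upper semicontinuous in $x$, and $e^{-\eps}\le j\le e^\eps$.
\end{Proposition}

Case (T1) is immediate. Case (T2) rests on an integration lemma, which serves only as a tool here. Its central step is Rosenlicht's argument \cite{Ros}, carried out with parameters.

\begin{Lemma}\label{lem:int}
Let $f:\R^n\times\R^k\to[0,\infty)$ be definable in $\RGe$ and let $\eps>0$. There are $g:\R^n\to[0,\infty]$ and $j:\R^n\times(0,1)^k\to[e^{-\eps},e^\eps]$, definable in $\RGe$, such that $\int f(y,w)\dd w=g(y)\int j(y,s)\dd s$ for all $y$.
\end{Lemma}
\begin{proof}
\textbf{Step 1.} Let $k=1$, and call a set of points $(y,x)$ \emph{thin} if its fibers over $y$ are finite. Let $\mathcal U$ be an ultrafilter of definable sets that contains $\{f>0\}$ and no thin set. We find a definable $P$ with $e^{-\eps}\le f/\partial_xP\le e^\eps$ on a member of $\mathcal U$.

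The germs of definable functions along $\mathcal U$ form an elementary extension $\mathbb L$ of $\RGe$. The germs that depend on $y$ only form an elementary substructure $\mathbb K$. Each member of $\mathcal U$ contains a member whose fibers are open intervals, on which any given finite set of definable functions is $C^1$ and monotone. Thus $a'=\partial_xa$ is a derivation of $\mathbb L$ that vanishes on $\mathbb K$.

Write $a\prec b$ if $|a|<\eta|b|$ for all real $\eta>0$, and $a\preceq b$ if $|a|\le K|b|$ for some real $K$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\sim b$ if $a-b\prec b$. Call $b>0$ \emph{moving} if $b\asymp c$ for no $c\in\mathbb K$, and put $b^\dagger=b'/b$. A positive element that is not moving satisfies $b\sim c$ for some $c\in\mathbb K$. We have
\begin{equation}\label{eq:small}
w'\prec b^\dagger\quad\text{whenever $w\preceq1$ and $b$ is moving.}
\end{equation}
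Indeed, otherwise $|b^\dagger|\le K|w'|$ on a member of $\mathcal U$ whose fibers are intervals on which $w$ is monotone and uniformly bounded. Then $\log b$ has uniformly bounded oscillation on the fibers, so $b$ is not moving.

By (F1) there are $a_0=x,a_1,\dots,a_d\in\mathbb L$ such that $f\in\mathbb F_d$ and each $a_i$, $i\geq1$, is the exponential or the logarithm of an element of $\mathbb F_{i-1}$. Here $\mathbb F_i$ is the $\RG$-definable closure of $\mathbb K\cup\{a_0,\dots,a_i\}$. By induction, $C^1$ cell decomposition and the chain rule, each $\mathbb F_i$ is closed under the derivation.

The elements $b^\dagger$, for moving $b\in\mathbb F_d$, fall into at most $d+1$ classes under $\asymp$. To see this, let $b_1,\dots,b_{d+2}$ represent different classes. By (F2), $\prod b_i^{n_i}\asymp c\in\mathbb K$ for some $c>0$ and integers $n_i$, not all zero. Then $w=\sum n_i\log b_i-\log c\preceq1$, while $w'=\sum n_ib_i^\dagger\asymp b_l^\dagger$ for some $l$. This contradicts \eqref{eq:small}.

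If $f\sim c\in\mathbb K$, take $P=cx$. Otherwise choose a moving $b\in\mathbb F_d$ with $b^\dagger$ minimal under $\preceq$. Replacing $b$ by $1/b$ if necessary, assume $b^\dagger>0$, and put $a=f/b^\dagger\in\mathbb F_d$. If $a\sim c\in\mathbb K$, take $P=c\log b$. If $a$ is moving, then $w=b^\dagger/a^\dagger\preceq1$, and $P=aw$ satisfies $P'=f(1+w'/b^\dagger)$. In all cases $P'\sim f$, the last one by \eqref{eq:small}.

\textbf{Step 2.} By compactness of the space of ultrafilters, finitely many sets from Step~1 cover $\{f>0\}$ up to a thin set. By cell decomposition we may take them disjoint, with open intervals as fibers and with the corresponding functions $P_i$ of class $C^1$ on the fibers. Let $g(y)$ be the sum of the lengths of the images of the fibers under the increasing maps $P_i(y,\cdot)$. If $0<g(y)<\infty$, place these images end to end, rescale them to fill $(0,1)$, and invert. This gives a definable change of variables $x=\chi(y,s)$ with
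\begin{equation}\label{eq:cv}
\int f(y,x)h(x)\dd x=g(y)\int_0^1j(y,s)h(\chi(y,s))\dd s
\end{equation}
for all Borel $h$ bounded away from $0$ and $\infty$. Here $j(y,s)$ is the value of $f/\partial_xP_i$ at $(y,\chi(y,s))$. At the finitely many junctions, and if $g(y)\in\{0,\infty\}$, take $j=1$ and $\chi=0$.

\textbf{Step 3.} For $k>1$ write $w=(x,w^*)$. By induction the integral over $w^*$ is $g_1(y,x)\int j_1(y,x,s^*)\dd s^*$, with $\eps/2$ in place of $\eps$. If $g_1(y,\cdot)=\infty$ on an interval, put $g(y)=\infty$ and $j=1$. Otherwise replace its finitely many infinite values by $0$ and apply \eqref{eq:cv} to $g_1$, again with $\eps/2$, and with $h(x)=\int j_1(y,x,s^*)\dd s^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Under (T1) take standard exponential margins and $j=1$. Under (T2) let $(X_1,X_2)$ be the explicit vector, and let $x^*$ be the right endpoint of $X_1$. By Lemma~\ref{lem:int}, (O1) and dominated convergence, $\Pr(X_1>x)\sim e^{-\xi(x)}$ as $x\uparrow x^*$, with $\xi$ definable. Since $\xi\to\infty$, it is continuous and strictly increasing near $x^*$. Modify it away from $x^*$ into a definable increasing homeomorphism $(-\infty,x^*)\to(0,\infty)$, and put $X=\xi(X_1)$. Construct $Y$ from $X_2$ in the same way.

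The vector $(X,Y)$ is explicit, so Lemma~\ref{lem:int}, used with $\eps/3$, gives \eqref{eq:Q} except for the semicontinuity. As $Q$ is continuous, the upper semicontinuous envelope $\ov q$ of $q$ in $x$ is within a factor $e^{\eps/3}$ of $Q$. Replace $q$ by $\ov q$, and replace $j$ by $jq/\ov q$ where $Q>0$.
\end{proof}

By (O1) and dominated convergence,
\begin{equation}\label{eq:rconv}
r(x(t),t)\ \text{ has a positive limit as $t\to\infty$, for every definable $x(t)\geq 0$.}
\end{equation}
Since $Q(x,t)\le Q(0,t)\to1$, it follows that $Q(x,t)$ converges for every fixed $x$.

\section{Asymptotic behavior of risk measures}\label{sec:risk}

\subsection{Asymptotic behavior of MES for general copula models}

The three types depend only on $\wC$ and $\alpha$. Given $u=u(p)\to0$ with $\wC(u,p)>0$, and $\sigma=\sigma(p)\ge1$, define
\[
h_p(z)=e^{\theta\sigma z}\,\frac{\wC(ue^{-\sigma z},p)}{\wC(u,p)}\quad\text{if }ue^{-\sigma z}\le1,\qquad h_p(z)=0\quad\text{otherwise.}
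\]

\begin{Definition}\label{def:types}
In each case below, the bound is required for some $K,\delta>0$ and all small $p$. The pair $(\wC,\alpha)$ is of
\begin{itemize}
\item \emph{type I} if $\wC(w,p)/p\le Kw^{\theta+\delta}$ and $\wC(w,p)/p\to D(w)$ for all $w\in[0,1]$;
\item \emph{type II} if, for some $u$ and $\sigma=1$, we have $h_p(z)\le Ke^{-\delta|z|}$ for all $z$, and $\wC(wu,p)/\wC(u,p)\to T(w)$ for all but countably many $w>0$;
\item \emph{type III} if, for some $u$ and $\sigma\to\infty$ with $\sigma=O(|\log u|^{1/2+\eta})$ for every $\eta>0$, we have $h_p(z)\le Ke^{-\delta|z|}$ for all $z$, and $h_p(z)\to e^{-z^2/2}$ locally uniformly.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{thm:general}
Let $\boldsymbol Z$ be as in Section~\ref{sec:prelim}, with an arbitrary survival copula. As $p\downarrow0$ the following hold.
\begin{enumerate}[(a)]
\item $\limsup\log(1+\MES(p))/\log(1/p)=\rho(\theta)$. The same is true with $\sup_xe^{\theta x}G_p(x)$ in place of $1+\MES(p)$.
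\item In type I, $\MES(p)\to\int_0^\infty D(\ov F_1(y))\dd y<\infty$.
\item In type II, $\MES(p)\to\infty$ and
\[
\MES(p)\sim\VaR_{1-u}(Z_1)\,\frac{\wC(u,p)}p\int_0^\infty T(x^{-\alpha})\dd x .
\]
\item In type III, if \eqref{L1} holds, $\MES(p)\to\infty$ and
\[
\MES(p)\sim\frac{\sqrt{2\pi}\,\sigma}{\alpha}\,\VaR_{1-u}(Z_1)\,\frac{\wC(u,p)}p .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Put $t=\log(1/p)$ and $\lambda(\beta)=\limsup t^{-1}\log G_p(\beta t)$. Then $\lambda(0)=0$ and $\lambda(1/\tau)=1-\kappa(\tau)/\tau$, so $\rho(\theta)=\sup_{\beta\ge0}\{\theta\beta+\lambda(\beta)\}$. Lemma~\ref{lem:N} with $x=\beta t$ gives the lower bound. For the upper bound, the range $x\ge Bt$ contributes $o(1)$ to $N(p)$ when $B$ is large, because $G_p(x)\le e^{t-x}$. Cover $[0,Bt]$ by finitely many intervals $[i\eta t,(i+1)\eta t]$. On each of them the integrand is at most $e^{\theta(i+1)\eta t+o(t)}G_p(i\eta t)$. So the upper limit is at most $\rho(\theta)+\theta\eta$, for any $\eta>0$. The same estimates apply to the supremum.

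(b) Use dominated convergence in \eqref{eq:mes}, noting that $\ov F_1^{\,\theta+\delta}\in\RV_{-1-\alpha\delta}$.

(c), (d) With $m=-\log u$,
\begin{equation}\label{eq:Nz}
N(p)=\theta\sigma e^{\theta m+\ell(m)}G_p(m)\int_{-m/\sigma}^\infty h_p(z)e^{\ell(m+\sigma z)-\ell(m)}\dd z .
\end{equation}
In both cases $m/\sigma\to\infty$ and $\sigma\omega(m)\to0$. Thus the last exponent is $o(1)|z|$, uniformly in $z$. By dominated convergence the integral tends to $\int e^{\theta z}T(e^{-z})\dd z=\alpha\int_0^\infty T(x^{-\alpha})\dd x$ in (c), and to $\sqrt{2\pi}$ in (d). The first limit is positive because $T\ge1$ on $(1,\infty)$. Furthermore,
\begin{equation}\label{eq:grow}
e^{\theta m}G_p(m)=1/h_p(-m/\sigma)\ge e^{\delta m/\sigma}/K,
\end{equation}
and $\ell(m)=o(m/\sigma)$. Hence $N(p)\to\infty$, and $\MES(p)\sim N(p)$ by Lemma~\ref{lem:N}. Now use \eqref{eq:ell}.
\end{proof}

The types exclude each other. Indeed, take a Pareto margin. The MES is bounded in type I only, and its ratio to $\sup_xe^{\theta x}G_p(x)$ is bounded in type II and unbounded in type III. The next result locates the theorem of \cite{DF2} within type II.

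\begin{Proposition}\label{prop:E}
Let $\tau>0$ and $\alpha>1$. Suppose that $\wC(s,s^\tau)>0$ and that $\wC(ws,s^\tau)/\wC(s,s^\tau)$ has a finite limit as $s\downarrow0$ for every $w>0$. Then \eqref{E} holds for every continuous $F_1$ on $[0,\infty)$ with $\ov F_1\in\RV_{-\alpha}$ if and only if $(\wC,\alpha)$ is of type II with $u=p^{1/\tau}$.
\end{Proposition}
\begin{proof}
In type II we may assume $\delta<\theta$, and then $\wC(wu,p)/\wC(u,p)\le K\min(w^{\theta+\delta},w^{\theta-\delta})$. By Potter's bounds, $\ov F_1(xy)/\ov F_1(y)\le K\max(x^{-\alpha+\eps},x^{-\alpha-\eps})$ for all $x>0$ and large $y$. For small $\eps$ these two estimates give an integrable majorant in \eqref{E}.

Conversely, suppose that the bound on $h_p$ fails. Then there are $p_n\to0$ and $z_n$ with $h_{p_n}(z_n)\ge ne^{-|z_n|/n}$. By monotonicity and the assumed convergence, $h_p$ is eventually bounded on each compact set, so $|z_n|\to\infty$. Put $m_n=\tau^{-1}\log(1/p_n)$ and $x_n=m_n+z_n\ge0$. Restrict $n>4\alpha$ to a sparse subsequence along which $x_n$ either tends to infinity or is bounded.

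In the first case let $\ell'=\operatorname{sign}(z_n)/n$ between $x_n$ and $m_n$. In the second let $\ell'=-2/n$ on $[m_n/2,m_n]$. Sparseness makes these intervals disjoint and, in the second case, places them beyond $\sup x_n$. Put $\ell'=0$ elsewhere and $\ell(0)=0$. In both cases
\[
|\ell'|\le\theta/2,\qquad \ell'\to0,\qquad \ell(x_n)-\ell(m_n)\ge|z_n|/n .
\]
So $R(x)=e^{\theta x+\ell(x)}$, $x>0$, defines an admissible margin. Take $y=R(m_n)$ and $c_n=e^{\theta z_n+\ell(x_n)-\ell(m_n)}$, and note that $|\log c_n|\to\infty$. The interval $[c_n/2,c_n]$ contributes at least $\frac12e^{\ell(x_n)-\ell(m_n)}h_{p_n}(z_n)\ge n/2$ to the integral in \eqref{E}. Hence \eqref{E} fails for this margin.
\end{proof}

\subsection{Asymptotic behavior of MES for tame copula models}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $\wC$ be tame, and let $\rho$ be given by \eqref{eq:rho}. There is a finite set $\mathcal A\subset(1,\infty)$, depending only on $\wC$, such that the following hold for every $\boldsymbol Z\in[0,\infty)^2$ with survival copula $\wC$, continuous margins and $\ov F_1\in\RV_{-\alpha}$, $\alpha=1/\theta>1$.
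\begin{enumerate}[(a)]
\item For every such $\alpha$, including those in $\mathcal A$,
\[
1+\MES(1/t)\in\RV_{\rho(\theta)} .
\]
If $\rho(\theta)>0$, or more generally if $\liminf_{p\downarrow0}\MES(p)>0$, then $\MES(1/t)\in\RV_{\rho(\theta)}$.
\item On each connected component of $(1,\infty)\setminus\mathcal A$, the pair $(\wC,\alpha)$ has a constant type I, II or III, so that the corresponding part of Theorem~\ref{thm:general} applies. On a component of type II, $u$ and $T$ can be chosen independently of $\alpha$. For $\alpha\notin\mathcal A$ the function $\rho$ is $C^2$ near $\theta$. In types I and II we have $\rho''(\theta)=0$, and in type III we can take $u$ and $\sigma$ with
\[
\log u(p)/\log p\to\rho'(\theta),\qquad \sigma(p)^2/\log(1/p)\to\rho''(\theta).
\]
\item If $\alpha\notin\mathcal A$, $\rho''(\theta)>0$ and \eqref{L2} holds, then
\begin{equation}\label{eq:saddle}
\MES(p)\sim\theta\sqrt{2\pi\rho''(\theta)\log(1/p)}\;\sup_{y>0}\,y\Pr\{Z_1>y\mid Z_2>\VaR_{1-p}(Z_2)\}.
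\end{equation}
\end{enumerate}
\end{Theorem}

The conditioning variable may be an aggregate of many risks. For sums and maxima, the index depends only on the marginal indices and on bivariate copulas.

\begin{Corollary}\label{cor:d}
Let $(Z_1,\dots,Z_d)\in[0,\infty)^d$ be explicit, with continuous margins, $\ov F_i\in\RV_{-\alpha_i}$, $\alpha_i>0$ and $\alpha_1>1$. Let $\emptyset\ne J\subset\{1,\dots,d\}$. Let $Z_0$ be $\max_{i\in J}Z_i$, or $\sum_{i\in J}c_iZ_i$ with all $c_i>0$, and assume that it has a continuous distribution function. Then Theorem~\ref{thm:main} applies to $(Z_1,Z_0)$, and $1+\E\{Z_1\mid Z_0>\VaR_{1-1/t}(Z_0)\}$ is regularly varying with index
\[
1-\frac{\min_{i\in J}\alpha_i\{1-\rho_i(1/\alpha_1)\}}{\min_{i\in J}\alpha_i},
\]
where $\rho_i$ is the function \eqref{eq:rho} of the pair $(Z_1,Z_i)$.
\end{Corollary}

The proofs need some preparation. Take $(X,Y)$ and $Q$ from Proposition~\ref{prop:rep}, and put $\Xi(x)=-\log\Pr(X>x)$. This is a continuous non-decreasing map of $[0,\infty)$ onto itself, with $\Xi(x)-x\to0$. For small $p$ choose $t=t(p)$ with $\Pr(Y>t)=p$. Then
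\begin{equation}\label{eq:transfer}
t=\log(1/p)+o(1),\qquad G_p(\Xi(x))=Q(x,t)/Q(0,t),\qquad Q(0,t)\to1,
\end{equation}
and $\MES(p)=M(t):=\E\{R(\Xi(X))\mid Y>t\}$. Put
\[
I(t)=\theta\int_0^\infty e^{\theta x+\ell(x)}Q(x,t)\dd x=Q(0,t)\,\E\{R_0(X)\mid Y>t\}.
\]
Since $R\circ\Xi\sim R_0$, for every $\eps>0$ we have
\begin{equation}\label{eq:MI}
|M(t)-I(t)|\le\eps I(t)+K\quad\text{for large }t .
\end{equation}
Call a positive function $f$ \emph{regular} with index $\gamma$ if $f\circ\log\in\RV_\gamma$, that is, if $f(t+h)/f(t)\to e^{\gamma h}$ for all $h$. Finite sums of regular functions are regular.

\begin{Proposition}\label{prop:reg}
For every $\theta\in(0,1)$ and every $\ell\in C^1[0,\infty)$ with $\ell'\to0$, the function $1+I$ is regular.
\end{Proposition}
\begin{proof}
\textbf{Step 1.} Fix $\eps$ and $q$ in \eqref{eq:Q}. Put $\psi=\theta x+\log q$ and $I_\eps=\theta\int_0^\infty e^{\psi+\ell}\dd x$. The functions $1+I$ and $1+I_\eps$ differ by a factor of at most $e^\eps$. So it suffices to show that every $1+I_\eps$ is regular: the indices then agree, and we let $\eps\downarrow0$. As in Lemma~\ref{lem:N},
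\begin{equation}\label{eq:sup}
e^{\psi(x,t)+\ell(x)}\le K(1+I_\eps(t))\quad\text{for all $x\geq0$ and large $t$.}
\end{equation}
Since $Q\le Ke^{t-x}$, the range $x\ge Bt$ contributes $o(1)$ to $I_\eps$ for large $B$. On $[0,Bt]$ we have $\ell=o(t)$ uniformly, so the points with $\psi\le-t$ also contribute $o(1)$. On the remaining set $|\psi|\le Kt$.

For large $t$ this set consists of finitely many curves and finitely many bands $a(t)<x<b(t)$, with $a,b$ definable and $C^1$. We may assume that on each band $\psi$ is $C^1$ and that one of $\psi_x<-1$, $\psi_x>1$, $|\psi_x|\le1$ holds throughout. We show that the contribution of each band is either regular or $o(1+I_\eps)$. This proves the proposition.

Put $\Delta=b-a$. By (O1), $a'$ and $b'$ are bounded, $a'=o(1+a)$ and $b'=o(1+b)$. Since $\ell'$ is bounded and tends to $0$, the derivatives of $\ell(a(t))$ and $\ell(b(t))$ tend to $0$.

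\textbf{Step 2.} Let $\psi_x<-1$, and put $k(t)=\psi(a(t)+,t)=O(t)$. The contribution of the band is
\[
\theta e^{k(t)+\ell(a(t))}\int_0^{\Delta(t)}e^{\psi(a+z,t)-k(t)}\,e^{\ell(a+z)-\ell(a)}\dd z .
\]
The factor in front is regular by (O1), and it is $O(1+I_\eps)$ by \eqref{eq:sup}. The integrand, extended by $0$, converges for each $z$ by (O1) and is at most $Ke^{-z/2}$. So the integral has a finite limit. The contribution is regular if this limit is positive, and $o(1+I_\eps)$ otherwise. If $\psi_x>1$, argue in the same way from the endpoint $b$.

\textbf{Step 3.} Let $|\psi_x|\le1$. If $\Delta\to0$, the band is negligible by \eqref{eq:sup}. Otherwise $\Delta$ is eventually bounded away from $0$, and $\Delta'/\Delta\to0$ by (O1). For $0<s<1$ put $x_s=a+s\Delta$ and $\Psi(s,t)=\psi(x_s(t),t)$. Uniformly in $s$, $x_s'$ is bounded and $x_s'=o(1+x_s)$. Hence $\partial_t\ell(x_s(t))\to0$ uniformly. We claim that also
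\begin{equation}\label{eq:euler}
\sup_{0<s<1}|\partial_t\Psi(s,t)-\Psi(s,t)/t|\to0 .
\end{equation}
If not, definable choice gives a definable curve $s(t)$ along which the difference stays away from $0$. Put $k(t)=\Psi(s(t),t)$. By (O1), $k'-k/t\to0$ and $ts'(t)\to0$. But $|k'-\partial_t\Psi|=|s'\Delta\psi_x|\le Bt|s'|\to0$, which is a contradiction.

As $\Psi/t$ is bounded, \eqref{eq:euler} gives $\Psi(s,t+h)-\Psi(s,t)=h\Psi(s,t)/t+o(1)$ uniformly in $s$. Thus the contribution $J(t)=\theta\Delta\int_0^1e^{\Psi+\ell(x_s)}\dd s$ satisfies
\[
\frac{J(t+h)}{J(t)}=(1+o(1))\int_0^1e^{h\Psi(s,t)/t}\,\mu_t(\mathrm ds),
\]
where $\mu_t$ is the probability measure with density proportional to $e^{\Psi+\ell(x_s)}$.

The limit $\gamma=\lim_{t\to\infty}t^{-1}\sup_s\Psi(s,t)$ exists by (O1). Since $|\psi_x|\le1$ and $\Delta$ is bounded below, $J(t)\ge e^{\gamma t+o(t)}$. For $\eta>0$, the set where $\Psi/t<\gamma-\eta$ contributes at most $e^{(\gamma-\eta)t+o(t)}$. Therefore $\Psi/t\to\gamma$ in $\mu_t$-probability, and $J(t+h)/J(t)\to e^{\gamma h}$.
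\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The index of $1+I$ is non-negative. If it is positive, then $M\sim I$ by \eqref{eq:MI}, and $1+M$ is regular.

Suppose that the index is $0$. Given $\eps>0$, choose $x_0$ with $|R\circ\Xi-R_0|\le\eps R_0$ on $[x_0,\infty)$. The function $R\circ\Xi-R_0$ has bounded variation on $[0,x_0]$. The conditional distribution functions of $X$ given $Y>t$ are continuous, and they converge at every point by \eqref{eq:rconv}. Integration by parts therefore shows that
\[
\E\{(R(\Xi(X))-R_0(X))\mathbf 1_{\{X\le x_0\}}\mid Y>t\}
\]
converges. Hence $|M(t+h)-M(t)|\le(2\eps+o(1))(1+I(t))$. By \eqref{eq:MI}, $1+M$ and $1+I$ have the same order, so $1+M$ is regular with index $0$.

In both cases the uniform convergence theorem and \eqref{eq:transfer} give $1+\MES(p)\sim1+M(\log(1/p))$. The index is $\rho(\theta)$ by Theorem~\ref{thm:general}(a). The assertion on $\MES$ itself follows, since under its hypothesis $1+\MES=O(\MES)$, and $\MES\to\infty$ if $\rho(\theta)>0$.

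\medskip
(b) \textbf{Step 1. The maximizer.} Take $\eps=1$ in \eqref{eq:Q}, and let $\theta$ vary in $(0,1)$. Put
\[
\varphi(\theta,t)=\max_{x\ge0}\{\theta x+\log q(x,t)\}.
\]
The maximum is attained, because $q$ is upper semicontinuous and $q\le Ke^{t-x}$. Let $m(\theta,t)$ be the largest maximizer and $v=\partial_\theta m$. Auxiliary functions such as $v$ are set to $0$ where they are undefined. All these functions are definable. The function $\varphi$ is convex in $\theta$, with subgradient $m$. We often suppress $t$. For all $\theta,\theta'$ and $x$,
\begin{equation}\label{eq:star}
\theta x+\log q(x)-\varphi(\theta)\le\varphi(\theta')-\varphi(\theta)-(\theta'-\theta)x\le(\theta'-\theta)(m(\theta')-x).
\end{equation}

By (O1), \eqref{eq:transfer} and Theorem~\ref{thm:general}(a), $\varphi(\theta,t)/t\to\rho(\theta)$. So $\rho$ is definable, and hence $C^2$ off a finite set. Apply Lemma~\ref{lem:unif} to $\varphi/t$, to $m/t$ and to the function $(s,\theta,t)\mapsto j(m(\theta,t),t,s)$. For the last one use (O2) and dominated convergence in $s$. We obtain, for all but finitely many $\theta$ and as $(\theta',t)\to(\theta,\infty)$,
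\begin{equation}\label{eq:lims}
m(\theta',t)/t\to\rho'(\theta),\qquad v(\theta',t)/t\to\rho''(\theta),\qquad r(m(\theta',t),t)\to r_\infty(\theta)>0 .
\end{equation}
Apply the lemma also to $m$ and $v$, with limits $m_\infty$ and $v_\infty$. After finitely many points are removed, $(0,1)$ splits into open intervals on each of which these limits are locally uniform and one of the following holds:
\[
\text{(i) } m_\infty<\infty;\qquad\text{(ii) } m_\infty=\infty,\ v_\infty<\infty;\qquad\text{(iii) } m_\infty=v_\infty=\infty .
\]
Step 4 removes finitely many further points. The set $\mathcal A$ consists of the reciprocals of all the removed points. Below, $\delta>0$ is so small that $\theta\pm\delta$ lie in the same interval as $\theta$.

\textbf{Step 2. Case (i).} Here $\varphi(\theta+\delta,t)$ is bounded above, so $Q(x,t)\le Ke^{-(\theta+\delta)x}$. Also, $Q(x,t)$ converges for each $x$. By \eqref{eq:transfer} we have type I. By \eqref{eq:lims}, $\rho'=0$ on the interval.

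\textbf{Step 3. Case (ii).} By \eqref{eq:lims}, $\rho''=0$ on the interval. Fix a point $\theta_0$ in it, and put $m_0=m(\theta_0,t)$. As $v$ is locally bounded for large $t$, the difference $m(\theta,t)-m_0$ is bounded for each $\theta$ in the interval. Maximality at $\theta_0$ then gives $q(m(\theta))\le Kq(m_0)$. From \eqref{eq:star} with $\theta'=\theta\pm\delta$ we get
\[
e^{\theta z}Q(m_0+z,t)/Q(m_0,t)\le Ke^{-\delta|z|},\qquad z\ge-m_0 .
\]
By (O1) and \eqref{eq:rconv}, $Q(m_0+z,t)/Q(m_0,t)$ converges for every $z$. The limit is finite and non-increasing, and it is at least $1$ for $z\le0$. Choose a continuity point $z_0<0$ of the limit, and put $m^*=m_0+z_0$ and $\sigma=1$. Define
\begin{equation}\label{eq:H}
H_t(z)=e^{\theta\sigma z}Q(m^*+\sigma z,t)/Q(m^*,t),\qquad z\ge-m^*/\sigma .
\end{equation}
Then $H_t(z)\le Ke^{-\delta|z|}$. By monotonicity of $Q$, the limit $H$ of $H_t$ satisfies $H_t(z_t)\to H(z)$ whenever $z_t\to z$ and $z$ is a continuity point of $H$. These points include $0$, where $H(0)=1$, and they exclude only countably many $z$.

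\textbf{Step 4. Case (iii).} The definable functions $v^{-1/2}$ and $1/\log m$ tend to $0$ on the whole interval. By Lemma~\ref{lem:unif}, after finitely many points are removed, their derivatives in $\theta$ tend to $0$ locally uniformly. Fix a remaining $\theta$, and put $m^*=m(\theta,t)$ and $\sigma=v(\theta,t)^{1/2}\to\infty$. The statement on $1/\log m$ gives
\[
\sigma^2=o(m^*\log^2m^*).
\]
The statement on $v^{-1/2}$ gives $v(\theta+a/\sigma)^{-1/2}=\sigma^{-1}(1+o(1))$, locally uniformly in $a\in\R$. Integrating twice,
\begin{equation}\label{eq:exp}
m(\theta+a/\sigma)=m^*+\sigma(a+o(1)),\qquad
\varphi(\theta+a/\sigma)=\varphi(\theta)+am^*/\sigma+a^2/2+o(1).
\end{equation}
Let $z$ lie in a bounded set, and let $x=m^*+\sigma z$. By the intermediate value theorem, $x=m(\theta+a/\sigma)$ for some $a=z+o(1)$. Hence
\[
\theta x+\log q(x)-\varphi(\theta)=\varphi(\theta+a/\sigma)-\varphi(\theta)-ax/\sigma=-z^2/2+o(1).
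\]
By \eqref{eq:lims}, $r(x,t)/r(m^*,t)\to1$. So the function \eqref{eq:H} tends to $H(z)=e^{-z^2/2}$ locally uniformly. Finally, \eqref{eq:star} with $\theta'=\theta\pm1/\sigma$, together with \eqref{eq:exp}, gives $H_t(z)\le Ke^{-|z|}$ for all $z\ge-m^*/\sigma$.

\textbf{Step 5. Back to the copula.} In cases (ii) and (iii) put $u=e^{-m^*}$, evaluated at $t=t(p)$. For $z\ge-m^*/\sigma$ choose $\zeta(z)$ with $\Xi(m^*+\sigma\zeta(z))=m^*+\sigma z$. Then $\sigma(\zeta(z)-z)$ is bounded, and it tends to $0$ locally uniformly in $z$. By \eqref{eq:transfer},
\[
h_p(z)=e^{\theta\sigma\{z-\zeta(z)+\zeta(0)\}}\,H_t(\zeta(z))/H_t(\zeta(0)).
\]
So $h_p$ inherits the exponential bound of $H_t$. It converges to $H$ at the continuity points in case (ii), and locally uniformly in case (iii). This gives types II and III. In case (ii), $m^*$ does not depend on $\theta$, so neither do $u$ and $T$. The limits for $u$ and $\sigma$ in type III follow from \eqref{eq:lims}.

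\medskip
(c) Choose $\delta$ so that $[\theta-\delta,\theta+\delta]$ contains no removed point and $\rho',\rho''>0$ on it. This is possible because $\rho$ is non-decreasing and $\rho''(\theta)>0$. Let $V_t=[m(\theta-\delta),m(\theta+\delta)]$ and $\chi(x)=\theta x+\ell(x)+\log q(x,t)$.

At a point $x=m(\theta')$ of $V_t$ we have $\log q(x)=\varphi(\theta')-\theta'x$, and $x$ has the order of $t$. By \eqref{eq:lims} and \eqref{L2}, uniformly on $V_t$,
\[
\chi'(x)=\theta-\theta'+\ell'(x),\qquad \chi''(x)=\ell''(x)-\frac1{v(\theta')}=-\frac{1+o(1)}{\rho''(\theta')\,t}.
\]
So $\chi$ is concave on $V_t$, with its maximum at a point $x^*=m(\theta+o(1),t)$. On the range $x-x^*=O(\sqrt t)$ we have $\theta'\to\theta$ and $r(x,t)\to r_\infty(\theta)$. Since $r$ is bounded and $\chi''\le-1/(Kt)$ on $V_t$, Taylor's formula and dominated convergence give
\[
\int_{V_t}e^{\chi}r\dd x\sim\sqrt{2\pi\rho''(\theta)t}\;e^{\chi(x^*)}r_\infty(\theta),\qquad
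\sup_{V_t}e^\chi r\sim e^{\chi(x^*)}r_\infty(\theta).
\]
Outside $V_t$ we have $|x-m(\theta)|\ge t/K$. There, \eqref{eq:star} with $\theta'=\theta\pm\delta/2$, \eqref{eq:lims} and \eqref{eq:omega} yield $\chi(x)\le\chi(m(\theta))-|x-m(\theta)|/K$. So this range affects neither the integral nor the supremum. Therefore
\[
I(t)\sim\theta\sqrt{2\pi\rho''(\theta)t}\;\sup_{x\ge0}e^{\theta x+\ell(x)}Q(x,t).
\]
As $\rho(\theta)>0$, both $I(t)$ and the supremum tend to infinity, and $\MES(p)\sim I(t)$ by \eqref{eq:MI}. Finally, $R_0$ is continuous and strictly increasing, and $|R\circ\Xi-R_0|\le\eps R_0+K$ for each $\eps>0$. Hence the supremum in \eqref{eq:saddle} is equivalent to $\sup_xR_0(x)Q(x,t)$, and so to the supremum above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:d}]
The pairs $(Z_1,Z_0)$ and $(Z_1,Z_i)$ are explicit, so their survival copulas are tame. By Theorem~\ref{thm:main}(a),
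\[
\E\{(1+Z_1)\mathbf 1_{\{Z_i>y\}}\}=y^{-\alpha_i\{1-\rho_i(1/\alpha_1)\}+o(1)}\quad(y\to\infty).
\]
The variable $Z_0$ lies between two constant multiples of $\max_{i\in J}Z_i$. So $\E\{(1+Z_1)\mathbf 1_{\{Z_0>y\}}\}$ has the largest of these exponents over $i\in J$, and $\Pr(Z_0>y)=y^{-\min_{i\in J}\alpha_i+o(1)}$. Taking the ratio identifies the index.
\end{proof}

\subsection{Examples}

\begin{Example}[Gaussian copula]
Let $(N_1,N_2)$ have standard normal margins and correlation $\varrho\in(0,1)$, and put $b=1-\theta(1-\varrho^2)$. For the Pareto variable $Z_1=\ov\Phi(N_1)^{-\theta}$, Mills' ratio and completion of the square give $\E(Z_1\mid N_2=y)=\exp\{\theta\varrho^2y^2/(2b)+O(\log y)\}$ as $y\to\infty$. Hence, by Theorem~\ref{thm:general}(a),
\[
\rho(\theta)=\frac{\theta\varrho^2}{b}=\frac{\varrho^2}{\alpha-1+\varrho^2},\qquad
\rho'(\theta)=\frac{\varrho^2}{b^2},\qquad \rho''(\theta)=\frac{2\varrho^2(1-\varrho^2)}{b^3}.
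\]
So the MES is regularly varying with index $\varrho^2/(\alpha-1+\varrho^2)$ for every continuous margin with $\ov F_1\in\RV_{-\alpha}$, $\alpha>1$. For $\alpha\notin\mathcal A$ the type is III, and \eqref{eq:saddle} holds under \eqref{L2}. Together with Corollary~\ref{cor:d}, this also gives the index of the MES conditioned on the sum of Pareto risks with a non-singular, positively correlated Gaussian copula.

The exponent $1/2$ in \eqref{L1} is sharp. Take $\alpha\notin\mathcal A$ and $\ell(x)=\sqrt{1+x}$. Then $\ell(m+\sigma z)-\ell(m)\to cz$, where $c^2=\rho''(\theta)/(4\rho'(\theta))>0$. By Fatou's lemma in \eqref{eq:Nz}, the MES asymptotically exceeds the expression in Theorem~\ref{thm:general}(d) by a factor of at least $e^{c^2/2}$.
\end{Example}

\begin{Example}[Marshall--Olkin copula]
Let $\wC(u,v)=uv\min(u^{-\gamma_1},v^{-\gamma_2})$ with $\gamma_1,\gamma_2\in(0,1)$. With $t=\log(1/p)$,
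\[
G_p(x)=\min\big(e^{-(1-\gamma_1)x},\,e^{\gamma_2t-x}\big).
\]
For $\theta<1-\gamma_1$ the type is I, with $D(w)=w^{1-\gamma_1}$. For $\theta>1-\gamma_1$ it is II, with $u=p^{\gamma_2/\gamma_1}$ and $T(w)=\min(w,w^{1-\gamma_1})$. For $\theta=1-\gamma_1$ and a standard Pareto margin,
\[
\MES(p)=1+\theta(1+\gamma_2t)/\gamma_1,\qquad \sup_xe^{\theta x}G_p(x)=1 .
\]
The first identity excludes type I. By \eqref{eq:grow}, the second excludes types II and III. So the exceptional set $\mathcal A$ cannot be omitted.
\end{Example}

\begin{Example}[Tail order functions do not suffice]\label{ex:wild}
Let $E$ be standard exponential. Let $(X_1,X_2)$ be an equal mixture of a pair of independent standard exponentials and of $(1+\sqrt E+\sin E,\,E)$. Put $\boldsymbol Z=(e^{\theta X_1},X_2)$. Uniformly in $y\ge0$,
\[
\Pr(X_1>x,X_2>y)=\tfrac12e^{-x-y}+O(e^{-(x-2)^2})\quad(x\to\infty).
\]
Thus $\ov F_1\in\RV_{-\alpha}$, and $\wC(sx,s^\tau y)\sim xy\,s^{1+\tau}$ for all $x,y,\tau>0$. All tail orders and tail order functions are therefore those of independence. Nevertheless,
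\[
\MES(e^{-t})\sim\tfrac12e^{\theta(1+\sqrt t)}P(t),\qquad P(t)=\E\,e^{\theta\sin(t+E)} .
\]
The function $P$ is periodic, and it is not constant because $P-P'=e^{\theta\sin t}$. So $1+\MES(1/t)$ is not regularly varying, and tameness cannot be replaced by the existence of tail order functions for every $\tau$. Without the sine term the model is explicit. It is then of type II with $u(p)=\exp\{-\sqrt{\log(1/p)}\}$, which is not a power of $p$.
\end{Example}

\section{Conclusion}\label{sec:concl}

For tame copulas, continuous margins and $\alpha>1$, regular variation of $1+\MES$ needs no integrability condition, and its index is found by optimizing the exponent of \cite{DF2} over $\tau$. Outside a finite set of tail indices, the limit behavior has one of three forms. A formula of hidden regular variation type can hold only on intervals where $\rho$ is affine. Where $\rho''>0$, it gives way to a saddle-point formula with an additional factor of order $\sqrt{\log(1/p)}$.

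Some cases remain open. At the exceptional indices we obtain regular variation but no explicit equivalent, and we give no general procedure for locating them. In type III the exact formulas need \eqref{L1} or \eqref{L2}. Finally, \cite[Theorem 4.10]{DF2} also allows $\alpha=1$, and non-tame copulas for which \eqref{E} holds for one particular margin only; our results do not cover those cases.

\end{document}
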